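\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\newtheorem{Theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rk}{Remark}

\title{Sharp rates of one-stage recovery for $\Sigma\Delta$-quantized\\ restrictions of Fourier, chirp, and other bounded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\sd$ quantizer processes compressed measurements in the order in which they arrive. The known recovery guarantees for Fourier and chirp matrices rely on reading the measurements in random order, changing their signs, or mixing them with a dense unitary matrix. We study what happens when some rows are omitted and the others keep their order. For real $k$-sparse signals, $m$ random rows of the discrete Fourier transform (DFT) and the standard one-stage decoder give the Gaussian rate $(k/m)^{r-1/2}$, up to logarithms, for a quantizer of order $r$. A deterministic set of rows of the chirp matrix, computable in polynomial time, gives $(k^2/m)^{r-1/2}$, which is the square of the earlier bound. For every bounded restricted isometry matrix, in any row order, a random restriction gives half the Gaussian exponent. This loss is real: for the cosine transform, and for the DFT with complex signals, no set of rows does better with the standard decoder. In the latter case, weights restore the full exponent at a cost in stability, and we show that the resulting trade-off is optimal among all decoders.

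\medskip
Index Terms--compressed sensing, $\sd$ quantization, one-stage reconstruction, partial Fourier matrices, chirp matrices, lower bounds
\end{abstract}

\section{Introduction}

In compressed sensing (CS), a signal $x\in\F^n$, with $\F=\R$ or $\C$, is estimated from $y=\Phi x+\eta$. Here $\Phi$ is an $m\times n$ matrix and the noise satisfies $\|\eta\|_\infty\le\epsilon$. The signal is assumed to be close to a $k$-sparse vector, and $\sigma_k(x)$ denotes its $\ell_1$ distance to the set of such vectors. Before any computation can start, $y$ has to be replaced by a vector $q$ with entries in a discrete alphabet.

Many devices leave little freedom in the choice of $\Phi$. A sampler, or a scanner that follows a trajectory, passes through the rows of a fixed matrix in a fixed order and can only decide which ones to skip. This paper determines how accurately such measurements can be digitized by a $\sd$ quantizer.

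\subsection{$\sd$ quantization and one-stage recovery}

Let $D$ be the $m\times m$ matrix with $1$ on the diagonal and $-1$ on the subdiagonal. A stable $\sd$ scheme of order $r$ produces $q$ such that
\begin{equation}\label{state}
y-q=D^ru,\qquad \|u\|_\infty\le\gamma .
\end{equation}
Real and imaginary parts are quantized separately. The greedy scheme with alphabet $\delta\Z$ has $\gamma=\delta/2$ for real inputs and $\gamma=\delta/\sqrt2$ for complex inputs. For $\|y\|_\infty\le1/2$ there are schemes with alphabet $\{\pm1\}$ and $\gamma\le(Cr)^r$ \cite{G,DGK}.

These schemes were introduced to CS in \cite{GLPSY}. Saab, Wang and Y\i lmaz \cite{SWY} then proposed the one-stage decoder
\begin{equation}\label{dec}
(\hat x,\hat\nu)\in\arg\min_{z\in\F^n,\ \nu\in\C^m}\|Wz\|_1\quad\text{s.t.}\quad
\|D^{-r}(\Phi z+\nu-q)\|_2\le\gamma\sqrt m,\quad \|\nu\|_2\le\epsilon\sqrt m,
\end{equation}
with $W=I$. We call this the \emph{standard} decoder. In one of our results, $W$ will be a diagonal matrix with entries at least $1$. For sub-Gaussian $\Phi$ and $m\ge\ell\gtrsim k\log(n/k)$, they proved that with high probability
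\begin{equation}\label{gauss}
\|x-\hat x\|_2\le C_r\Big(\gamma\Big(\frac{\ell}{m}\Big)^{r-1/2}+\sqrt{\frac m\ell}\,\epsilon+\frac{\sigma_k(x)}{\sqrt k}\Big).
\end{equation}

\subsection{Structured measurement matrices}

A $\sd$ scheme preserves the slowly varying part of its input, whereas most columns of the DFT oscillate quickly. Wang \cite{W} addressed this by feeding Fourier measurements to the quantizer in random order. For $r=1$ she obtained the error $(k^4\log^3n/m)^{1/2}$. Bounds on singular vectors that extend her method to $r\ge2$ were proved in \cite{FISW}. Feng, Krahmer and Saab \cite{FKS} treated randomly ordered rows of a random circulant matrix, with $\ell$ above $\sqrt{mk}$. Huynh and Saab \cite{HS} obtained polynomial decay with linear dependence on $k$ for bounded orthonormal systems, by drawing rows independently and multiplying them by random signs.

Arian and Y\i lmaz \cite{AY} asked whether one-stage recovery has guarantees for random restrictions of the DFT and for deterministic matrices. They obtained guarantees for $U\Phi$ in place of $\Phi$, where $U$ is a dense matrix of singular vectors that depends on $m$ and $r$. This requires either new measurement vectors or a buffer that holds all the measurements. For a submatrix of the $p\times p^2$ chirp matrix, their best bound as $p\to\infty$ is of order $(k\log p/\sqrt p)^{r-1/2}$. The same device is applied to a deterministic circulant matrix in \cite{AY2}.

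\subsection{Restrictions that keep the order}

Let $A$ be an $N\times n$ matrix with rows indexed by $t=0,\dots,N-1$. Its \emph{restriction} to $T=\{t_1<\dots<t_m\}$ is the matrix $\Phi$ whose $j$th row is row $t_j$ of $A$. We answer the question of \cite{AY} for such matrices, with no further processing.

The table lists the quantization errors that we prove, in units of $\gamma$ and up to logarithmic factors, for fixed $r$ and sampling density at most $1/2$. The set $T$ is random in the first three lines and deterministic in the last. RIP stands for the restricted isometry property.

\begin{center}
\begin{tabular}{lllll}
\toprule
$A$ & signals & decoder & error & upper, lower bound\\
\midrule
DFT & real & standard & $(k/m)^{r-1/2}$ & Theorems \ref{real}, \ref{lowall}\\
any bounded RIP matrix & either & standard & $(k/m)^{(r-1/2)/2}$ & Theorems \ref{general}, \ref{lowstd}\\
DFT & complex & weight $M\le\sqrt{m/k}$ & $(\sqrt{k/m}/M)^{r-1/2}$ & Theorems \ref{weighted}, \ref{lowall}\\
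chirp & real & standard & $(k^2/m)^{r-1/2}$ & Theorems \ref{chirp}, \ref{lowall}\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds hold for every scheme that satisfies \eqref{state}, and they allow noise and compressible signals. In the third line the term $\sigma_k(x)/\sqrt k$ is multiplied by $M$. The lower bounds are for the greedy scheme. They match the first three lines in $m$, $k$ and $M$, and the last line in $m$.

The starting point is the classical observation that irregular sampling spreads part of the energy of any tone over the whole spectrum \cite{SS}. Some of this energy reaches the low frequencies, where the quantizer is accurate. Two difficulties remain. First, the quantizer shapes its error in the variable $j$, while the spectrum refers to the variable $t$. Section \ref{sec2} passes from one variable to the other. Second, the signal's own low frequencies can cancel the energy that was spread. Whether they can do so decides the exponent.

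\section{One-stage recovery for restricted matrices}\label{sec2}

Throughout, $n,N\ge2$, $L=\log(2nN)$ and $e(s)=e^{2\pi is}$. The columns of $A$ are $\phi_a$, the standard basis vectors are $\be_t$, and $\psi_a=(e(at/N))_{t=0}^{N-1}$. The DFT matrix has columns $\psi_a$, with $a$ taken modulo $N$. Products of vectors are entrywise, and $f_T=(f_{t_1},\dots,f_{t_m})$. The symbols $C$, $c$ and $\lesssim$ involve absolute constants unless we say otherwise. A subscript $r$ allows dependence on $r$.

Given a density $\rho\in(0,1)$, put
\[
\beta=\rho(1-\rho),\qquad \xi=1_T-\rho\in\R^N .
\]

\begin{defi}
The set $T$ is \emph{regular} if, for every interval $I\subset\{0,\dots,N-1\}$ and every integer $a$,
\[
\Big|\sum_{t\in I}\xi_t\,e(at/N)\Big|\le C_0\big(\sqrt{\beta|I|L}+L\big).
\]
Here $C_0$ is a fixed absolute constant, large enough for the sets of Sections \ref{sec3} and \ref{sec4}.
\end{defi}

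For a regular set, the case $a=0$ gives
\begin{equation}\label{count}
\tfrac12\rho|I|-CL\le|T\cap I|\le2\rho|I|+CL .
\end{equation}
Thus $m\asymp\rho N$ once $\rho N\ge CL$. Inserting \eqref{count} into the definition gives
\begin{equation}\label{reg}
\Big|\sum_{t\in I}\xi_t\,e(at/N)\Big|\lesssim\sqrt{(1-\rho)|T\cap I|L}+L .
\end{equation}

For an integer $1\le\ell<N/2$, let $\mathcal P$ be the space of functions $g(t)=\sum_{|a|\le\ell}g_ae(at/N)$. We identify it with the span of the corresponding $\psi_a$ in $\C^N$. Put $J=\lceil2L\rceil$, and let $\mathcal Q\subset\mathcal P$ consist of the functions that vanish to order at least $J$ at $t=0$, and hence at $t=N$. Let $P$ and $Q$ be the orthogonal projections onto $\mathcal P$ and $\mathcal Q$.

The next property takes the place of Property (P1) of \cite{AY}. It involves neither $D$ nor $r$.

\medskip\noindent\textbf{Property (P2).} The triple $(A,T,W)$ satisfies (P2) of order $(k,\ell)$ over $\F$ if every $h\in\F^n$ with $\|Wh\|_2=1$ and $\|Wh\|_1\le4\sqrt k$ obeys
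\[
\|\Phi h\|_2^2\le4\rho N\qquad\text{and}\qquad\|Q(1_TAh)\|_2^2\ge\beta\ell/4 .
\]

\begin{Theor}\label{crit}
There is $c_0\in(0,1)$ with the following property. Suppose that $T$ is regular, that $1\le\ell\le c_0\beta N/L^2$, and that (P2) of order $(k,\ell)$ holds over $\F$. Then, for all $r\ge1$, $x\in\F^n$ and $\|\eta\|_\infty\le\epsilon$, and for all $q$ satisfying \eqref{state}, every solution of \eqref{dec} obeys
\begin{equation}\label{main}
\|x-\hat x\|_2\le C\sqrt{\frac{m}{(1-\rho)\ell}}\,\Big(\gamma\Big(\frac{CrL\ell}{m}\Big)^r+\epsilon\Big)+\frac{\sigma_k(Wx)}{\sqrt k}.
\end{equation}
\end{Theor}

\begin{rk}
For $\rho\le1/2$ and $W=I$, this is \eqref{gauss} with an extra factor $L^r$ in the first term.
\end{rk}

The proof rests on the following lemma. Its idea is to replace the irregular map $j\mapsto t_j$ by an entire function.

\begin{lem}\label{clock}
Let $T$ be regular and $1\le\ell\le c_0\beta N/L^2$. If $f\in\C^N$ and $f_T=D^ru+\nu$, then
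\[
\|Q(1_Tf)\|_2\le\frac18\sqrt{\frac{(1-\rho)\ell}{N}}\,\|f_T\|_2+C\sqrt\rho\,\Big(\Big(\frac{CrL\ell}{m}\Big)^r\|u\|_2+\|\nu\|_2\Big).
\]
\end{lem}

\begin{proof}
Let $c_1$ be a small absolute constant, take $c_0\le c_1$, and put
\[
R=\frac{c_1\rho N}{\ell L},\qquad\omega=\frac{\sqrt{(1-\rho)RL}}{\rho}.
\]
Then $(1-\rho)R\ge L$, so $L\le\rho\omega\le R$. Fix $g\in\mathcal Q$ with $\|g\|_2=1$. We will construct $w\in\C^m$ such that
\begin{equation}\label{three}
\|g_T-w\|_2\le\frac18\sqrt{\frac{(1-\rho)\ell}{N}},\qquad\|w\|_2\lesssim\sqrt\rho,\qquad\|(D^*)^rw\|_2\lesssim\sqrt\rho\,(5r/R)^r .
\end{equation}
This suffices, because $m\asymp\rho N$ and
\[
\ip{1_Tf}{g}=\ip{f_T}{g_T-w}+\ip{u}{(D^*)^rw}+\ip{\nu}{w}.
\]

\emph{Step 1: a sampling inequality.} Split $\{0,\dots,N-1\}$ into intervals $I$ of length comparable to $N/\ell$. By \eqref{count}, $|T\cap I|\lesssim\rho|I|$. For $v\in\mathcal P$ we have
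\[
\max_I|v|^2\le\frac2{|I|}\sum_{t\in I}|v(t)|^2+2|I|\sum_{t\in I}|v(t+1)-v(t)|^2
\]
and $\|v(\cdot+1)-v\|_2\le(2\pi\ell/N)\|v\|_2$. Summing over $I$ gives $\|v_T\|_2\lesssim\sqrt\rho\,\|v\|_2$.

Apply this to each derivative $g^{(i)}\in\mathcal P$, whose norm is at most $(2\pi\ell/N)^i$, and sum the Taylor series. For complex numbers $z_j$ with $|z_j|\le z\lesssim N/\ell$, we get
\begin{equation}\label{shift}
\Big(\sum_{j=1}^m|g(t_j+z_j)-g(t_j)|^2\Big)^{1/2}\lesssim\sqrt\rho\,\big(e^{2\pi\ell z/N}-1\big)\lesssim\sqrt\rho\,\frac{\ell z}{N}.
\end{equation}

\emph{Step 2: smoothing the sampling times.} Put $d_j=t_j-j/\rho$. For $i<j$, the sum of $\xi$ over $(t_i,t_j]$ equals $\rho(d_i-d_j)$. Hence \eqref{reg} gives $|d_i-d_j|\lesssim\omega(1+|i-j|/R)$.

Let $d(s)=d_{\lceil s\rceil}$ on $(0,m]$, extended by $d_1$ to the left and by $d_m$ to the right. Define the entire function
\[
\tau(\zeta)=\frac\zeta\rho+\frac1{R\sqrt\pi}\int_\R d(s)\,e^{-(\zeta-s)^2/R^2}\,ds .
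\]
The kernel has integral $1$ for every complex $\zeta$. When $|\zeta-j|\le2R$, the exponential has modulus at most $e^4e^{-(\re\zeta-s)^2/R^2}$. Therefore
\[
|\tau(\zeta)-t_j-(\zeta-j)/\rho|\lesssim\omega\qquad(1\le j\le m,\ \ |\zeta-j|\le2R).
\]
In particular $|\tau(j)-t_j|\lesssim\omega$, and $|\tau(\zeta)-t_j|\lesssim R/\rho\le N/\ell$ on the whole disc.

Put $G=g\circ\tau$ and $\mu_j=\max_{|\zeta-j|\le2R}|G(\zeta)|$. Step 1 gives
\begin{equation}\label{warp}
\sum_{j=1}^m\mu_j^2\lesssim\rho,\qquad
\sum_{j=1}^m|G(j)-g(t_j)|^2\lesssim\frac{\rho\ell^2\omega^2}{N^2}=\frac{c_1(1-\rho)\ell}{N}.
\end{equation}

\emph{Step 3: the test vector.} Let $\chi$ be the convolution of the indicator of $(-\infty,m-R]$ with $r+1$ copies of the uniform density on $[0,R/(r+1)]$. Then $0\le\chi\le1$, with $\chi=1$ up to $m-R$ and $\chi=0$ from $m$ onward. Also $|\chi^{(i)}|\le(2(r+1)/R)^i$ for $i\le r$. Set $w_j=\chi(j)G(j)$. The second bound in \eqref{three} follows from \eqref{warp}.

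Since $\chi G$ vanishes beyond $m$, the $j$th entry of $(D^*)^rw$ is, up to sign, the $r$th forward difference of $\chi G$ at $j$. Its modulus is at most $\max_{[j,j+r]}|(\chi G)^{(r)}|$. If $r\le R$, Cauchy's estimate gives $|G^{(i)}|\le(r/R)^i\mu_j$ on this interval for $i\le r$. Leibniz's rule then bounds the entry by $(5r/R)^r\mu_j$, which proves the third bound in \eqref{three}. If $r>R$, that bound follows from $\|D\|\le2$.

For the first bound, write
\[
g(t_j)-w_j=\chi(j)\big(g(t_j)-G(j)\big)+\big(1-\chi(j)\big)g(t_j).
\]
By \eqref{warp}, the first part has norm at most $\frac1{16}\sqrt{(1-\rho)\ell/N}$ when $c_1$ is small. The second part is supported on $j>m-R$, where \eqref{count} gives $N-t_j\lesssim R/\rho$. Since $\sum_a|g_a|\le1$, we have $|g^{(J)}|\le(2\pi\ell/N)^J$ on $\R$. Taylor's formula at $N$ gives
\[
|g(t_j)|\le(Cc_1)^J\le e^{-J}\le\frac1{16N^2}\qquad(j>m-R).
\]
So the second part has norm at most $1/(16N)$. This is at most $\frac1{16}\sqrt{(1-\rho)\ell/N}$, because $(1-\rho)N\ge1$.
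\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
Put $h=\hat x-x$ and $z=Wh$, so that $\|h\|_2\le\|z\|_2$. The pair $(x,\eta)$ is feasible. Hence $\Phi h=D^ru'+\nu'$ with $\|u'\|_2\le2\gamma\sqrt m$ and $\|\nu'\|_2\le2\epsilon\sqrt m$, and $\|Wx+z\|_1\le\|Wx\|_1$. Splitting the last inequality at the $k$ largest entries of $Wx$ gives
\[
\|z\|_1\le2\sqrt k\,\|z\|_2+2\sigma_k(Wx).
\]
If $\|z\|_1>4\sqrt k\|z\|_2$, it follows that $\|z\|_2\le\sigma_k(Wx)/\sqrt k$. Otherwise (P2) and Lemma \ref{clock} give
\[
\tfrac12\sqrt{\beta\ell}\,\|z\|_2\le\tfrac14\sqrt{\beta\ell}\,\|z\|_2+C\sqrt{\rho m}\,\big(\gamma(CrL\ell/m)^r+\epsilon\big),
\]
and \eqref{main} follows.
\end{proof}

\section{Random restrictions}\label{sec3}

In this section each row belongs to $T$ independently with probability $\rho$. Put
\[
K=kL^6,\qquad\ell_*=\sqrt{\frac{\rho NK}{1-\rho}} .
\]
Each of the next three theorems holds with probability at least $1-1/(nN)$, simultaneously for all $r$, $x$, $\eta$ and $q$ as in Theorem \ref{crit}. The constants $C_1$ and $C_2$ are suitably large.

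\subsection{Real signals and the DFT}

\begin{Theor}\label{real}
Let $A$ be the DFT matrix, $\F=\R$ and $W=I$. If $C_1K\le\ell\le c_0\beta N/L^2$, then \eqref{main} holds.
\end{Theor}

\begin{cor}
In the setting of Theorem \ref{real}, let $\rho\le1/2$, $\rho N\ge CkL^8$ and $\epsilon=0$. Then every real $k$-sparse $x$ satisfies
\[
\|x-\hat x\|_2\le\gamma\,(CrL)^r\,(kL^6/m)^{r-1/2}.
\]
If $\|\Phi x\|_\infty\le1/2$, a scheme of suitable order with alphabet $\{\pm1\}$ gives $\|x-\hat x\|_2\lesssim\sqrt L\exp\big(-c\sqrt{m/(kL^7)}\big)$.
\end{cor}

\begin{proof}
Take $\ell=\lceil C_1K\rceil$. For the second claim, insert $\gamma\le(Cr)^r$ and $r=\lfloor c\sqrt{m/(\ell L)}\rfloor$ in \eqref{main}.
\end{proof}

\begin{rk}
The omitted rows are what makes recovery possible. If all rows are kept, the greedy first-order scheme maps $\frac\delta4\psi_{\lfloor N/2\rfloor}$ to zero, so the error does not decay. On the other hand, Theorem \ref{real} allows $\rho$ close to $1$. Omitting one row in a hundred gives the exponent $r-1/2$. Omitting only about $CkL^8$ rows gives the exponent $r-1$.
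\end{rk}

\subsection{Arbitrary bounded matrices}

\begin{Theor}\label{general}
Suppose that the entries of $A$ have modulus at most $\kappa$, where $\kappa\ge1$, and that $A/\sqrt N$ has restricted isometry constant $\delta_{2k}\le1/100$. Let $W=I$ and $\F=\R$ or $\C$. If $C_1\ell_*\le\ell\le c_0\beta N/L^2$, with $C_1$ depending only on $\kappa$, then \eqref{main} holds.
\end{Theor}

\begin{rk}
No assumption is made on the order of the rows of $A$. The theorem therefore covers every discrete bounded orthonormal system, such as a multidimensional DFT read along any trajectory, and every bounded deterministic matrix with coherence at most $c/k$. For $\rho\le1/2$, the choice $\ell\asymp\ell_*$ gives the second line of the table.
\end{rk}

\subsection{Complex signals and the DFT}

\begin{Theor}\label{weighted}
Let $A$ be the DFT matrix, $\F=\C$ and $C_1K\le\ell\le c_0\beta N/L^2$. Put $M=\max\{1,C_2\ell_*/\ell\}$. Let $W$ give weight $M$ to the frequencies $|a|\le\ell$ and weight $1$ to the others. Then \eqref{main} holds, and $\sigma_k(Wx)\le M\sigma_k(x)$.
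\end{Theor}

\begin{rk}
If $\rho N$ is an integer, then $|T|=\rho N$ with probability at least $1/(N+1)$. So the three theorems also hold for a uniformly random set of this size, with probability at least $1-2/n$.
\end{rk}

\subsection{Proofs}

We first collect some facts about the projections. Put $E=P-Q$, a projection of rank at most $J$. The usual bound on the Dirichlet kernel gives, with indices modulo $N$,
\begin{equation}\label{dir}
|P_{st}|\le P_{tt}=\frac{2\ell+1}N,\qquad\sum_s|P_{st}|\lesssim L,\qquad\sum_t|P_{-t,t}|\lesssim L .
\end{equation}

Let $(Sv)_t=\overline{v_{-t}}$. This map conjugates Fourier coefficients. It is an orthogonal involution for the real inner product $\re\ip{\cdot}{\cdot}$. It preserves $\mathcal P$ and $\mathcal Q$, so it commutes with $P$ and $Q$. Hence
\[
Q^-=\tfrac12Q(I-S)
\]
is a real-linear orthogonal projection of real rank at most $2\ell+1$. It satisfies $\|Q^-v\|_2\le\|Qv\|_2$, and $Q^-\psi_a=0$ for every $a$. Substituting $Q=P-E$ gives
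\begin{equation}\label{qminus}
\|Q^-v\|_2^2\ge\tfrac12\ip{Pv}{v}-\tfrac12\re\ip{SPv}{v}-\|Ev\|_2^2 .
\end{equation}

We also need an inequality for a polynomial $\theta$ of degree less than $d$ on a set $I$ of consecutive integers:
\begin{equation}\label{markov}
\max_I|\theta|^2\lesssim\frac{d^2}{|I|}\sum_I|\theta|^2 .
\end{equation}
This is trivial if $|I|\lesssim d^2$. Otherwise, Markov's inequality for $\theta'$ shows that $|\theta|$ stays above half of its maximum over the convex hull of $I$ on a subinterval of length $\gtrsim|I|/d^2$.

The range of $E$ consists of the vectors $\sum_{|a|\le\ell}\theta(a)\psi_a$ with $\deg\theta<J$. So \eqref{markov} implies
\begin{equation}\label{small}
\|E\psi_a\|_2^2\lesssim NL^2/\ell\qquad\text{for every }a .
\end{equation}

For a random variable $Y$, write $\|Y\|_L=(\E|Y|^L)^{1/L}$. For a matrix $B$, write $\mathcal K(B)=\{Bh:\|h\|_1\le4\sqrt k\}$, with $h$ complex. The next lemma is a form of the estimate of Rudelson and Vershynin \cite{RV}.

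\begin{lem}\label{rv}
Let $B$ and $B'$ be $N\times n$ matrices with entries of modulus at most $1$. Let $\mathcal F\subset\mathcal K(B)$ and $\mathcal F'\subset\mathcal K(B')$ consist of vectors of squared norm at most $HN$, where $H\ge1$. If $\beta N\ge kL^4$, then
\[
\Big\|\sup_{f\in\mathcal F,\,f'\in\mathcal F'}|\ip{\xi f}{f'}|\Big\|_L\lesssim\sqrt{H\beta NkL^4}.
\]
\end{lem}

\begin{proof}
By polarization, after replacing $B$ with $[B\ B']$, it suffices to bound $Y=\sup_{f\in\mathcal F}|\sum_t\xi_t|f_t|^2|$. We may assume that $0\in\mathcal F$. Passing to the complement of $T$ changes the sign of $\xi$, so we may also assume that $\rho\le1/2$.

Symmetrization with independent signs $b_t$ gives $\|Y\|_L\le2\big\|\sup_f|\sum_{t\in T}b_t|f_t|^2|\big\|_L$. Given $T$, this process is sub-Gaussian for the metric $2\sqrt Z\,\|f-f'\|_\infty$, where
\[
Z=\sup_f\|f_T\|_2^2\le\rho HN+Y .
\]
Maurey's method and a volume argument \cite[Section 12.5]{FR} bound the logarithm of the covering number of $\mathcal K(B)$ in $\|\cdot\|_\infty$, at radius $s$, by
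\[
C\min\big\{kL^2/s^2,\ n\log(1+8\sqrt k/s)\big\}.
\]
Splitting the entropy integral at $s=\sqrt{k/n}$ shows that it is $\lesssim\sqrt kL^2$. By Dudley's inequality \cite[Theorem 8.1.6]{V}, the $L$th moment of the supremum is at most a constant times the entropy integral plus $\sqrt L$ times the diameter. Hence
\[
\|Y\|_L\lesssim\sqrt kL^2\,(\rho HN+\|Y\|_L)^{1/2}.
\]
Solving this inequality and using $\rho\le2\beta$ proves the lemma.
\end{proof}

For the rest of this section, $A$ is as in Theorem \ref{general} and constants may depend on $\kappa$. The DFT is the case $\kappa=1$, $\delta_{2k}=0$. Put
\[
\mathcal F=\{Ah:\ h\in\C^n,\ \|h\|_2\le1,\ \|h\|_1\le4\sqrt k\}.
\]
For $f=Ah\in\mathcal F$ we have $\|f\|_\infty\lesssim\sqrt k$. Splitting $h$ into blocks of $k$ entries of decreasing size gives
\begin{equation}\label{cone}
\big|\,\|f\|_2^2/N-\|h\|_2^2\,\big|\le\delta_{2k}\big(\|h\|_2+\|h\|_1/\sqrt k\big)^2\le1/4 .
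\end{equation}

\begin{lem}\label{rand}
Let $CK\le\ell\le\beta N/L^2$. With probability at least $1-1/(nN)$, the set $T$ is regular, and for all $f,f'\in\mathcal F$,
\begin{enumerate}
\item[(a)] $\|f_T\|_2^2\le4\rho N$,
\item[(b)] $|\ip{\xi f}{Qf'}|\lesssim\sqrt{\beta NK}$,
\item[(c)] $\|Q^-(\xi f)\|_2^2\ge\beta\ell\,\big(\|f\|_2^2/N-1/8\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Bernstein's inequality and a union bound over at most $N^3$ pairs $(I,a)$, regularity fails with probability at most $e^{-2L}\le1/(16nN)$. A random variable exceeds $e^2\|\cdot\|_L$ with at most the same probability. We need this for only six variables, so it suffices to bound $L$th moments. All suprema below are over $\mathcal F$.

Let $g\in\mathcal P$ be a fixed unit vector. Then $\|g\|_\infty\lesssim\sqrt{\ell/N}\le\sqrt\beta/L$, and Bernstein's inequality gives $\|\ip{\xi\phi_a}{g}\|_L\lesssim\sqrt{\beta L}$. The maximum of $e^{CL}$ such variables obeys the same bound. Apply this to an orthonormal basis of the range of $E$, and to the vectors $P\be_t/\|P\be_t\|_2$. With $\alpha=\max_a\|P(\xi\phi_a)\|_\infty$, we get
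\begin{equation}\label{bern}
\big\|\sup_f\|E(\xi f)\|_2\big\|_L\lesssim\sqrt{\beta k}\,L,\qquad\|\alpha\|_L\lesssim\sqrt{\beta\ell L/N}.
\end{equation}

Lemma \ref{rv} gives $\|\sup_f|\ip{\xi f}{f}|\|_L\lesssim\sqrt{\beta NkL^4}$. Since $\|f_T\|_2^2=\rho\|f\|_2^2+\ip{\xi f}{f}$, this proves (a).

For (b), write $\ip{\xi f}{Qf'}=\ip{\xi f}{Pf'}-\ip{E(\xi f)}{f'}$. The entries of $PA$ are $\lesssim L$ by \eqref{dir}. So Lemma \ref{rv} bounds the first term by $CL\sqrt{\beta NkL^4}$, and \eqref{bern} bounds the second.

For (c), we use decoupling and a self-bounding inequality, as in \cite{KMR}. For $X\in\{P,SP\}$, expand
\[
\re\ip{X(\xi f)}{\xi f}=\sum_{s,t}\xi_s\xi_t\re\ip{X(f_s\be_s)}{f_t\be_t}.
\]
Let $O_X$ be the supremum of the modulus of the part with $s\ne t$. Put $Z=\sup_f\|P(\xi f)\|_2^2$. If $\xi'$ is an independent copy of $\xi$, the decoupling inequality \cite[Theorem 8.11]{FR} states that
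\[
\|O_X\|_L\le4\,\big\|\sup_f|\re\ip{X(\xi'f)}{\xi f}|\big\|_L .
\]
Condition on $\xi'$, and let $\alpha'$ and $Z'$ be the corresponding copies of $\alpha$ and $Z$. We may assume $\alpha'>0$. The vectors $X(\xi'f)/\alpha'$ have squared norm at most $Z'/\alpha'^2$. They lie in $\mathcal K(B')$, where $B'$ has columns $X(\xi'\phi_a)/\alpha'$. Lemma \ref{rv} with $H=2+Z'/(N\alpha'^2)$ bounds the conditional moment by $C\sqrt{\beta kL^4}\,(\alpha'\sqrt N+\sqrt{Z'})$. By \eqref{bern},
\begin{equation}\label{off}
\|O_X\|_L\lesssim\sqrt{\beta kL^4}\,\big(\sqrt{\beta\ell L}+\|Z\|_L^{1/2}\big).
\end{equation}

For the diagonal parts we use the identity $\xi_t^2=\beta+(1-2\rho)\xi_t$. When $X=P$, the diagonal part is
\[
\frac{2\ell+1}{N}\Big(\beta\|f\|_2^2+(1-2\rho)\ip{\xi f}{f}\Big).
\]
The supremum of its random term has $L$th moment $\lesssim(\ell/N)\sqrt{\beta NK}\le\beta\sqrt{\ell K}$. Together with \eqref{off}, this gives $\|Z\|_L\lesssim\beta\ell+\sqrt{\beta K\|Z\|_L}$. Hence $\|Z\|_L\lesssim\beta\ell$, and so $\|O_X\|_L\lesssim\beta\sqrt{\ell K}$ for both choices of $X$.

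When $X=SP$, the diagonal part has modulus $\lesssim k\sum_t\xi_t^2|P_{-t,t}|$. By \eqref{dir} and Bernstein's inequality, this has $L$th moment $\lesssim\beta kL$.

Inserting these estimates and \eqref{bern} into \eqref{qminus} gives
\[
\|Q^-(\xi f)\|_2^2\ge\beta\ell\,\|f\|_2^2/N-C\beta\sqrt{\ell K},
\]
which proves (c).
\end{proof}

\begin{proof}[Proof of Theorems \ref{real}, \ref{general} and \ref{weighted}]
Lemma \ref{rand} applies in all three cases. For Theorem \ref{general}, note that $\ell^2\ge C_1^2\ell_*^2\ge C_1^2\ell K$. By Theorem \ref{crit}, it remains to verify (P2). Take $h$ as in (P2) and put $f=Ah\in\mathcal F$. The first inequality of (P2) is (a). We prove the second, using $1_Tf=\rho f+\xi f$.

\emph{Theorem \ref{real}.} Here $f$ is a real combination of the $\psi_a$, so $Q^-f=0$. By (c),
\[
\|Q(1_Tf)\|_2^2\ge\|Q^-(1_Tf)\|_2^2=\|Q^-(\xi f)\|_2^2\ge\tfrac78\beta\ell .
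\]

\emph{Theorem \ref{general}.} We have
\begin{equation}\label{expand}
\|Q(1_Tf)\|_2^2\ge\rho^2\|Qf\|_2^2-2\rho|\ip{\xi f}{Qf}|+\|Q^-(\xi f)\|_2^2 .
\end{equation}
Note that $\rho\sqrt{\beta NK}=\beta\ell_*$. By (b), (c) and \eqref{cone}, the right side of \eqref{expand} is at least $\frac58\beta\ell-C\beta\ell_*$. This is at least $\beta\ell/4$.

\emph{Theorem \ref{weighted}.} Write $Wh=z'+z''$, where $z'$ is the part supported on $|a|\le\ell$. Then $h=z'/M+z''$ and $Qf=QAz'/M$, with $Az'\in\mathcal F$.

Take $C_1\ge C_2^2$. Then $M^2\ell\le\rho N/(1-\rho)$, that is, $\rho^2N/M^2\ge\beta\ell$. By \eqref{small},
\[
\rho^2\|Qf\|_2^2\ge\frac{\beta\ell}{N}\|QAz'\|_2^2\ge\beta\ell\big(\|z'\|_2^2-CkL^2/\ell\big)\ge\beta\ell\big(\|z'\|_2^2-\tfrac18\big).
\]
By (b), the middle term of \eqref{expand} has modulus at most $C\beta\ell_*/M\le\beta\ell/4$ when $C_2$ is large. By (c), the last term is at least $\beta\ell(\|z''\|_2^2-\frac18)$. Since $\|z'\|_2^2+\|z''\|_2^2=1$, the total is at least $\beta\ell/2$.
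\end{proof}

\section{Deterministic restrictions of chirp matrices}\label{sec4}

Let $p$ be an odd prime. The chirp matrix \cite{AHSC} has $N=p$ rows and $n=p^2$ columns, which are
\[
\big(e((a_2t^2+a_1t)/p)\big)_{t=0}^{p-1},\qquad a_1,a_2\in\Z_p .
\]
By the evaluation of Gauss sums, two distinct columns are orthogonal if they have the same $a_2$. Otherwise their inner product has modulus $\sqrt p$. In this section $\rho=1/2$ and $L\asymp\log p$.

\begin{Theor}\label{chirp}
A deterministic algorithm, running in time polynomial in $p$, finds a regular set $T\subset\{0,\dots,p-1\}$ with the following property. Let $\Phi$ be the restriction of the chirp matrix to $T$, and let $\F=\R$ and $W=I$. Then \eqref{main} holds for all $k$ and $\ell$ with $Ck^2L\le\ell\le c_0p/(4L^2)$. In particular, if $k\le c\sqrt{p/L^3}$ and $\epsilon=0$, then for every $x\in\R^{p^2}$ and every $r$,
\[
\|x-\hat x\|_2\le\gamma\,(CrL)^r\Big(\frac{k^2L}{p}\Big)^{r-1/2}+\frac{\sigma_k(x)}{\sqrt k}.
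\]
\end{Theor}

\begin{rk}
Up to logarithms, this rate is the square of the rate $(k\log p/\sqrt p)^{r-1/2}$ in \cite[Section IV]{AY}. All $p^2$ columns are kept, there is no matrix $U$, and $T$ depends only on $p$. Unlike the matrix in \cite{AY}, ours is given by an algorithm and not by a formula.
\end{rk}

We choose $T$ by the method of pessimistic estimators \cite{Rag}. The use of Gaussian integrals as estimators comes from derandomized dimension reduction \cite{EIO,DGO}.

\begin{lem}\label{derand}
Let $\mathcal X$ be a family of $p^{O(1)}$ functions on $\R^p$, each of one of two kinds:
\begin{itemize}
\item a linear form whose coefficient vector has norm at most $\sqrt L$;
\item a form $b^{\mathsf T}Bb$, where $B$ is real symmetric with zero diagonal, $\|B\|\le1/4$ and $\|B\|_F\le\sqrt L$.
\end{itemize}
Then one can find, in deterministic polynomial time, $b\in\{\pm1\}^p$ such that $|X(b)|\lesssim L$ for all $X\in\mathcal X$.
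\end{lem}

\begin{proof}
Let $g$ be a standard Gaussian vector, and put
\[
\Psi_i=\sum_{X\in\pm\mathcal X}\E\exp X(b_1,\dots,b_i,g_{i+1},\dots,g_p).
\]
A linear form contributes at most $e^{L/2}$ to $\Psi_0$. A quadratic form contributes $\det(I-2B)^{-1/2}\le\exp(\operatorname{tr}B+2\|B\|_F^2)\le e^{2L}$. So $\Psi_0\le e^{CL}$.

Each $X$ is affine in each variable separately, and $\cosh s\le e^{s^2/2}$. Hence the average of $\Psi_{i+1}$ over $b_{i+1}=\pm1$ is at most $\Psi_i$. Each term of $\Psi_{i+1}$ is a Gaussian integral, given by a determinant and the inverse of a matrix with spectrum in $[1/2,3/2]$. We compute both candidates to relative accuracy $1/p$ and choose the smaller. After $p$ steps, $\Psi_p\lesssim\Psi_0$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chirp}]
Every column $\phi$ satisfies $\|Q^-\phi\|_2\le\sqrt{2\ell+1}$. Indeed, if $a_2=0$ then $\phi=\psi_{a_1}$ and $Q^-\phi=0$. If $a_2\ne0$ then $\|P\phi\|_2^2=2\ell+1$.

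We claim that Lemma \ref{derand} provides signs $b$ such that, for all intervals $I$, frequencies $a$, columns $\phi,\phi'$ and integers $L\le\ell<p/2$,
\begin{gather}
\Big|\sum_{t\in I}b_te(at/p)\Big|\lesssim\sqrt{|I|L},\qquad|\re\ip{b\phi}{\phi'}|\lesssim\sqrt{pL},\qquad|\re\ip{b\phi}{Q^-\phi'}|\lesssim\sqrt{\ell L},\label{lin}\\
\Big|\sum_{s\ne t}b_sb_t\re\ip{Q^-(\phi(s)\be_s)}{\phi'(t)\be_t}\Big|\lesssim\sqrt{\ell L}.\label{quad}
\end{gather}
The expressions in \eqref{lin} are linear in $b$. Their coefficient vectors have norms at most $\sqrt{|I|}$, $\sqrt p$ and $\sqrt{2\ell+1}$, so we rescale their real and imaginary parts.

For \eqref{quad}, note that $b\mapsto b\phi$ is an isometry. With its diagonal included, the matrix of the form therefore has operator norm at most $1$ and rank at most $2\ell+1$. We symmetrize it, delete the diagonal and multiply by $\frac18\sqrt{L/\ell}$. The result is admissible in Lemma \ref{derand}. All coefficients can be computed to the required precision in polynomial time, so the claim holds.

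Put $T=\{t:b_t=1\}$, so that $\xi=b/2$. This set is regular by \eqref{lin}. To verify (P2), let $h$ be real with $\|h\|_2=1$ and $\|h\|_1\le4\sqrt k$, and put $f=Ah$. By coherence,
\[
\big|\,\|f\|_2^2/p-1\,\big|\le16k/\sqrt p\le1/16 .
\]
Expanding in the columns and using \eqref{lin}, we get
\[
\|f_T\|_2^2\le\tfrac12\|f\|_2^2+Ck\sqrt{pL}\le2p,\qquad|\re\ip{bf}{Q^-f}|\lesssim k\sqrt{\ell L}.
\]
Similarly, \eqref{quad}, \eqref{qminus} and \eqref{dir} give
\begin{align*}
\|Q^-(bf)\|_2^2&\ge\sum_t\|Q^-(f_t\be_t)\|_2^2-Ck\sqrt{\ell L}\\
&\ge\sum_t\big(\tfrac12P_{tt}-\tfrac12|P_{-t,t}|-E_{tt}\big)|f_t|^2-Ck\sqrt{\ell L}\ \ge\ \tfrac{15}{16}\ell-CkL-Ck\sqrt{\ell L}.
\end{align*}
Since $1_Tf=(f+bf)/2$ and $\ell\ge Ck^2L$, it follows that
\[
\|Q(1_Tf)\|_2^2\ge\tfrac14\big(\|Q^-(bf)\|_2^2+2\re\ip{bf}{Q^-f}\big)\ge\ell/16=\beta\ell/4 .
\]
So (P2) holds and Theorem \ref{crit} applies. The last assertion is the case $\ell=\lceil Ck^2L\rceil$.
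\end{proof}

\section{Lower bounds}\label{sec5}

In this section there is no noise, and the quantizer is the greedy scheme of order $r$ with alphabet $\delta\Z$. Since $D^{-r}$ has integer entries, the state $u$ is obtained by reducing each real coordinate of $D^{-r}y$ modulo $\delta$ to $[-\delta/2,\delta/2]$. In particular,
\begin{equation}\label{zero}
\|D^{-r}y\|_\infty<\delta/2\quad\Longrightarrow\quad q=0 .
\end{equation}
The discrete cosine transform (DCT) matrix has a column of ones and the columns $\big(\sqrt2\cos(\pi a(t+\frac12)/N)\big)_t$ for $1\le a<N$.

Our first result shows that the exponent in Theorem \ref{general} cannot be improved, however the rows are selected.

\begin{Theor}\label{lowstd}
Let $A$ be the DFT with $\F=\C$, or the DCT with $\F=\R$. Let $T$ be \emph{any} set of $m$ rows, and suppose that $k\le m$ and $\sqrt{mk}\ge C_rL$. Then there is a $k$-sparse $x$ with $\|x\|_2\le\delta$ for which every output of the standard decoder satisfies
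\[
\|x-\hat x\|_2\ge c_r\,\delta\,\Big(\frac{k}{mL^2}\Big)^{(r-1/2)/2}.
\]
\end{Theor}

The second result applies to all decoders.

\begin{Theor}\label{lowall}
Let $A$ be the DFT, let $T$ be regular, and let $\hat x$ be any function of $q$.
\begin{enumerate}
\item[(a)] If $4r\le k\le c_r\beta N/L$, then some real $k$-sparse $x$ with $\|x\|_2\le\delta$ satisfies
\[
\|x-\hat x\|_2\ge\frac{c_r\delta}{L\sqrt{1-\rho}}\Big(\frac km\Big)^{r-1/2}.
\]
The same holds for the chirp matrix.
\item[(b)] Suppose that $\|x-\hat x\|_2\le\mathcal E+M\sigma_k(x)/\sqrt k$ for all $x\in\C^N$ with $\|x\|_2\le\delta$. Then
\[
\mathcal E\ge\frac{c_r\delta}{\sqrt{(1-\rho)L}}\Big(\frac\ell m\Big)^{r-1/2}\quad\text{for all integers}\quad1\le\ell\le c_r\min\Big\{\frac{\beta N}{L},\ \frac1{ML^{3/2}}\sqrt{\frac{mk}{1-\rho}}\Big\}.
\]
\end{enumerate}
\end{Theor}

The main point in the proofs is that the slowly varying part of any measurement vector can be produced by a signal of small $\ell_1$ norm. For an integer $1\le\ell\le m$, put $\lambda=m/\ell$. Split $\{1,\dots,m\}$ into $\ell$ consecutive blocks of length $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$. Let $\Pi$ be the orthogonal projection onto the vectors that are polynomials of degree less than $r$ on each block, and put $\Theta=D^{-r}(I-\Pi)$.

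\begin{lem}\label{corr}
Let $T$ be any set of $m$ rows of the DFT or the DCT.
\begin{enumerate}
\item[(i)] $\|\Theta\|_F^2\lesssim_rm\lambda^{2r-1}$.
\item[(ii)] If every sum of $y$ over a subinterval of a block has modulus at most $\Gamma$, then $\|\Pi y\|_\infty\lesssim_r\Gamma/\lambda$ and $\|\Theta y\|_\infty\lesssim_r\Gamma\lambda^{r-1}$.
\item[(iii)] For every $y$ there is $w$ with
\[
\Phi w=\Pi y,\qquad\|w\|_2\le\|\Pi y\|_\infty,\qquad\|w\|_1\lesssim_rL\lambda^{-1/2}\|\Pi y\|_2 .
\]
For the DCT, $w$ is real when $y$ is real.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $i\le j$, the $(j,i)$ entry of $D^{-r}$ is $\binom{j-i+r-1}{r-1}$, a polynomial in $i$ of degree less than $r$. So earlier blocks contribute nothing to $(\Theta y)_j$. On each block, $\Theta y$ is therefore the $r$-fold partial sum of $y-\Pi y$ within that block. The summation matrix of one block has Frobenius norm $\lesssim_r\lambda^r$, and there are $\ell$ blocks.

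(ii) Let $\theta$ be a polynomial of degree less than $r$ on a block. Its real and imaginary parts have at most $r$ monotone pieces. By \eqref{markov}, its maximum and total variation satisfy
\begin{equation}\label{var}
\max|\theta|+\operatorname{Var}\theta\lesssim_r\lambda^{-1/2}\|\theta\|_2 .
\end{equation}
Let $\theta$ be $\Pi y$ on this block. Summation by parts gives $\|\theta\|_2^2=\ip{y}{\theta}\lesssim_r\Gamma\lambda^{-1/2}\|\theta\|_2$, and so $\max|\theta|\lesssim_r\Gamma/\lambda$. The partial sums of $y-\Pi y$ within the block are then $\lesssim_r\Gamma$. Summing $r-1$ more times gives the second bound.

(iii) Define $g(t)=(\Pi y)_j$ for $t_j\le t<t_{j+1}$, where $t_{m+1}=N$, and $g(t)=0$ for $t<t_1$. Let $w=A^{-1}g$. Then $\Phi w=\Pi y$, and $\|w\|_2=\|g\|_2/\sqrt N\le\|\Pi y\|_\infty$. To bound $\|w\|_1$, we follow the proof of Bernstein's theorem on absolutely convergent Fourier series \cite[Chapter VI]{Zyg}.

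Consider the DFT first, and extend $g$ periodically. The blocks split $g$ into functions $g_i$ with disjoint supports. Let $V_i$ be the maximum modulus of $g_i$ plus its variation over a period. By \eqref{var},
\[
V^2:=\sum_iV_i^2\lesssim_r\|\Pi y\|_2^2/\lambda .
\]
For an integer $s\ge1$ we have $\|g_i(\cdot+s)-g_i\|_2^2\le2sV_i^2$. At each point, at most two of these differences are nonzero. Hence
\[
N\sum_a|w_a|^2\,|e(as/N)-1|^2=\|g(\cdot+s)-g\|_2^2\le4sV^2 .
\]
Represent frequencies by $|a|\le N/2$. For the band $2^j\le|a|<2^{j+1}$, take $s=\lceil N/2^{j+3}\rceil$. Then $s\le N/2^j$ and $1/8\le|a|s/N\le1/2$. So $\sum|w_a|^2\lesssim2^{-j}V^2$ over the band, and $\sum|w_a|\lesssim V$ by Cauchy--Schwarz. There are $O(L)$ bands, and $|w_0|\le V$. This proves the bound.

For the DCT, extend $g$ to period $2N$ by $g(-1-t)=g(t)$, and apply the same argument. Each $|w_a|$ is at most $\sqrt2$ times the modulus of the $a$th Fourier coefficient of the extension.
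\end{proof}

\begin{proof}[Proof of Theorem \ref{lowstd}]
Take $\ell=\lfloor c_r\sqrt{mk}/L\rfloor\ge1$. Let $h$ have $k$ nonzero entries $\pm1/\sqrt k$, with uniformly random support and signs. Then $\E hh^*=I/N$. Since $\Phi\Phi^*=NI$,
\[
\E\|\Pi\Phi h\|_2^2=\|\Pi\|_F^2\le r\ell,\qquad\E\|\Theta\Phi h\|_2^2=\|\Theta\|_F^2 .
\]
Fix an $h$ for which both quantities are at most three times their means. Lemma \ref{corr}, applied to $y=\Phi h$, gives $w\in\F^N$ with
\[
\|w\|_1\le C_rL\ell/\sqrt m\le\sqrt k/2,\qquad\|D^{-r}\Phi(h-w)\|_2=\|\Theta\Phi h\|_2\lesssim_r\sqrt m\,\lambda^{r-1/2}.
\]
Put $\alpha_0=c_r'\delta\lambda^{-r+1/2}$, with $c_r'\le1/2$ so small that $2\alpha_0\|\Theta\Phi h\|_2\le\gamma\sqrt m/5$.

Every real $s$ satisfies $\operatorname{dist}(s,\Z)^2+\operatorname{dist}(2s,\Z)^2\le5/16$. Apply this to each real coordinate of $\alpha_0D^{-r}\Phi h/\delta$. It shows that for some $\alpha\in\{\alpha_0,2\alpha_0\}$, the signal $x=\alpha h$ has a state with $\|u\|_2^2\le\frac58\gamma^2m$. For this signal,
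\[
\|D^{-r}(\Phi(\alpha w)-q)\|_2\le\|u\|_2+\alpha\|\Theta\Phi h\|_2\le\big(\sqrt{5/8}+1/5\big)\gamma\sqrt m\le\gamma\sqrt m .
\]
So $\alpha w$ is feasible, and $\|\hat x\|_1\le\alpha\sqrt k/2=\|x\|_1/2$. Restricting to the support of $x$ gives $\|x-\hat x\|_2\ge\alpha/2$. Finally, $\lambda\lesssim_rL\sqrt{m/k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowall}]
In part (a), take $\ell=\lfloor k/(4r)\rfloor$. In both parts $\ell\le c_r\beta N/L$. Hence $m\asymp\rho N$, and $(1-\rho)\lambda/L$ is as large as we wish.

Let $N/4\le a\le3N/4$. The sums of $\psi_a$ over intervals have modulus at most $\sqrt2$. By \eqref{reg}, the column $\Phi\be_a$ therefore satisfies the hypothesis of Lemma \ref{corr}(ii) with
\[
\Gamma=C\sqrt{(1-\rho)\lambda L}\ge1 .
\]

(a) Let $\Omega$ be a set of $k$ such frequencies. The real vectors $h$ supported on $\Omega$ with $\Pi\Phi h=0$ form a space of dimension at least $k-2r\ell\ge k/2$. Let $g$ be a standard Gaussian vector in this space. The columns of $\Theta\Phi$ indexed by $\Omega$ have entries $\lesssim_r\Gamma\lambda^{r-1}$. So
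\[
\E\|\Theta\Phi g\|_\infty\lesssim_r\sqrt{kL}\,\Gamma\lambda^{r-1},\qquad\E\|g\|_2\gtrsim\sqrt k .
\]
Hence the space contains a unit vector $h$ with $\|D^{-r}\Phi h\|_\infty=\|\Theta\Phi h\|_\infty\lesssim_r\sqrt L\,\Gamma\lambda^{r-1}$.

Put $\alpha=c_r\delta/(\sqrt L\,\Gamma\lambda^{r-1})$. By \eqref{zero}, both $\alpha h$ and $-\alpha h$ give $q=0$. One of them is therefore reconstructed with error at least $\alpha$. The chirp matrix contains the columns $\psi_a$, so the same two signals serve for it.

(b) Fix one such frequency $a$, and apply Lemma \ref{corr} to $y=\Phi\be_a$. It gives $w$ with $\|w\|_2\le C_r\Gamma/\lambda\le1/2$ and
\[
\|w\|_1\le C_rL\sqrt\ell\,\frac\Gamma\lambda\le C_rL^{3/2}\ell\sqrt{\frac{1-\rho}m}\le\frac{\sqrt k}{4M}.
\]
Let $x=\alpha(\be_a-w)$ with $\alpha=c_r\delta/(\Gamma\lambda^{r-1})$. Then $\alpha/2\le\|x\|_2\le\delta$ and $M\sigma_k(x)/\sqrt k\le\alpha/4$. Also $\|D^{-r}\Phi x\|_\infty=\alpha\|\Theta y\|_\infty<\delta/2$. By \eqref{zero}, the signals $x$ and $0$ have the same reconstruction. Therefore $\alpha/2\le2\mathcal E+\alpha/4$, that is, $\mathcal E\ge\alpha/8$.
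\end{proof}

Together with Theorem \ref{weighted}, this determines how accuracy and stability can be exchanged for complex signals.

\begin{cor}
Fix $r$. Let $T$ be a random set of rows of the DFT with $\rho\le1/2$, $k\ge4r$ and $\rho N\ge C_rkL^{10}$. Let $1\le M\le\sqrt{\rho N/k}$. Let $\mathcal E(M)$ be the infimum of those $\mathcal E$ for which some decoder satisfies
\[
\|x-\hat x\|_2\le\mathcal E+M\sigma_k(x)/\sqrt k\qquad\text{for all }x\in\C^N\text{ with }\|x\|_2\le\delta .
\]
Then, with probability at least $1-N^{-2}$,
\[
L^{-C_r}\ \le\ \frac{\mathcal E(M)}{\delta\,\big(M^{-1}\sqrt{k/m}\big)^{r-1/2}}\ \le\ L^{C_r}.
\]
The upper bound is attained by the convex program \eqref{dec}.
\end{cor}

\begin{proof}
For the upper bound, apply Theorem \ref{weighted} with $\ell=\lceil\max\{C_1K,\,C_2\ell_*/M\}\rceil$. The weight in that theorem is then at most $M$. On the same event $T$ is regular. For the lower bound, apply Theorem \ref{lowall}(b) with the largest admissible $\ell$. If no integer $\ell$ is admissible, then $\sqrt{mk}/M\lesssim_rL^{3/2}$, and part (a) gives the bound.
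\end{proof}

\section{Conclusion}

Omitting rows, without reordering or mixing the rest, is enough to make $\sd$ quantization effective for every bounded restricted isometry matrix. For real signals, the standard one-stage decoder attains the exponent $r-1/2$ with random restrictions of the DFT and with a deterministic restriction of the chirp matrix. In these two cases, the matrix $U$ and the buffer of \cite{AY} are not needed. For general bounded matrices the exponent of that decoder is exactly half as large. For the DFT with complex signals, any larger exponent must be paid for in stability.

We have not optimized the logarithmic factors, and the lower bounds concern the greedy scheme without dither. It remains open whether the set of rows in Theorem \ref{chirp} can be given by a formula, and whether $k^2$ can be replaced by $k$ there.

\end{document}
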